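\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\pr}[1]{\textnormal{\textsc{#1}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
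\newtheorem{question}[theorem]{Question}

\begin{document}

\title{Planted Clique Lower Bounds for Submatrix Detection\\ with Unbounded Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Submatrix detection asks whether an $n\times n$ matrix of samples from $\mQ$ hides a $k\times k$ principal submatrix of samples from $\mP$. Brennan, Bresler and Huleihel derived its computational barrier from planted clique for pairs whose log-likelihood ratio has a large deviation rate function with slope of order at least $\log n$. This makes the likelihood ratio bounded outside a negligible event, and they asked whether the condition can be relaxed.

We show that slope $\omega(\sqrt{\log n})$ suffices. Our results hold for computable pairs and $n^{\epsilon}\le k\le n^{1-\epsilon}$, and assume that planted clique at density $1/2$ has no polynomial time test for cliques of size $o(\sqrt N)$ in $N$-vertex graphs. We deduce that Gaussian submatrix detection is hard for every mean $o(1\wedge n/k^2)$. Earlier reductions could not exceed mean $O(1/\sqrt{\log n})$. We also deduce that planted dense subgraph with densities $q<p\le n^{-\epsilon}(1\wedge n^2/k^4)$ is hard for every ratio $p/q=\exp(o(\sqrt{\log n}))$. Earlier reductions gave constant ratios. Consequently, densest $k$-subgraph cannot be approximated within $\exp(o(\sqrt{\log n}))$ under the same polynomial time assumption. In the other direction, a Bernoulli example shows that no constant slope below one suffices.

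One edge of a planted clique instance has likelihood ratio at most two. Our reduction obtains larger ratios from the Gaussian tails of common neighbour counts. It then removes the dependence among these counts, in total variation, with Markov kernels that annihilate low order Hermite polynomials and still use the tails.
\end{abstract}

\section{Introduction}

Gaussian biclustering and planted dense subgraph are two instances of one problem. A matrix has independent entries with law $\mQ$, except possibly on a hidden $k\times k$ principal submatrix where the law is $\mP$, and the goal is to decide whether this submatrix is present. Reductions from planted clique were given for Gaussian pairs by Ma and Wu \cite{MW15}, for sparse Bernoulli pairs by Hajek, Wu and Xu \cite{HWX15}, and for further regimes in \cite{BBH18}. Brennan, Bresler and Huleihel \cite{BBH19} unified these results. For a large class of pairs, they located the computational barrier at $\KL(\mP\|\mQ)\approx 1\wedge n^2/k^4$, up to subpolynomial factors.

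These reductions share a limitation. Suppose a Markov kernel turns one edge indicator into one entry, or one block of entries. If it sends the constant $1$ to $\mP$ and $\Bern(1/2)$ to $\mQ$, then $\mP\le 2\mQ$. So the target likelihood ratio must be bounded except on an event too rare to be seen. In \cite{BBH19} this takes the form of a condition $E_\mP(m)=\omega(m\log n)$ on the rate function $E_\mP$ of the log-likelihood ratio (LLR). The same limitation caps the Gaussian mean at $O(1/\sqrt{\log n})$, a loss inherited by later reductions that pass through Gaussians \cite{BB20,BJ23}. It also confines planted dense subgraph to constant density ratios. The first open problem of \cite{BBH19} is whether the condition on $E_\mP$ can be weakened. Their second singles out Bernoulli pairs with a polynomial density ratio. Both lead to the following question.

\begin{question}
Does planted clique imply hardness of submatrix detection when many planted entries have a likelihood ratio tending to infinity?
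\end{question}

We show that it does, by lowering the required slope of $E_\mP$ from $\log n$ to $\sqrt{\log n}$. Table~\ref{tab} lists the consequences. The dense subgraph instances we produce can have polynomially large planted degrees, with every planted edge carrying a likelihood ratio larger than any power of $\log n$.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Quantity & Earlier reductions & This paper\\
\midrule
Slope $E_\mP(m)/m$ & order $\log n$ \cite{BBH19} & $\omega(\sqrt{\log n})$\\
Gaussian mean, $k=o(\sqrt n)$ & $O(1/\sqrt{\log n})$ \cite{MW15,BBH19} & any $o(1)$\\
Density ratio $p/q$ & any constant \cite{HWX15,BBH19} & any $\exp(o(\sqrt{\log n}))$\\
Densest $k$-subgraph factor & any constant \cite{AAMMW11} & any $\exp(o(\sqrt{\log n}))$\\
\bottomrule
\end{tabular}
\caption{Consequences of polynomial time hardness of planted clique. The last column assumes Conjecture~\ref{conj}. Its first three rows are for $n^\epsilon\le k\le n^{1-\epsilon}$ and signals below the barrier. Full statements are in Section~\ref{sec:summary}.}
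\label{tab}
\end{table}

Our assumption is the planted clique conjecture for cliques of size $o(\sqrt N)$, as stated for example in \cite{BB20}. The conjecture displayed in \cite{BBH19} covers only sizes $N^{1/2-\Omega(1)}$, although the proof of their main theorem also invokes the range $o(\sqrt N)$. We need this larger range even for conclusions that have polynomial slack. On the other hand, we use only density $1/2$.

To our knowledge, no earlier reduction from planted clique reaches the regimes in the last column of Table~\ref{tab}. Evidence of other kinds does go further. Hardness at polynomial density ratios is suggested by the log-density framework \cite{BCCFV10} and is proved for low degree polynomials in \cite{DMW23}. Larger inapproximability factors for densest $k$-subgraph are known under hypotheses that rule out superpolynomial time algorithms \cite{AAMMW11,Man17,MRS21}. Those reductions do not output graphs with independent edges.

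\subsection{Contributions to Techniques for Average-Case Reductions}

Suppose that the clique has size $\sqrt N/h$, where $h\to\infty$ very slowly. The number of common neighbours of two vertices is approximately Gaussian. If both vertices lie in the clique, its mean moves by $\Theta(1/h)$ standard deviations. A value $\sqrt{\log N}$ standard deviations above the mean therefore has likelihood ratio $\exp(\Theta(\sqrt{\log N}/h))$. The difficulty is that these $N^2$ counts are jointly very far from independent. We use two techniques to convert them into independent entries.

\begin{itemize}
\item \textbf{Mixing against a clone.} We multiply two clones of the input matrix. The first stays binary, so that the planted mean of the product is known exactly. The second is made exactly Gaussian off the clique. On the clique it only matches nine moments of a shifted Gaussian, which costs no logarithmic factor.
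\item \textbf{Flat kernels.} We map each entry of the product to the target space with a kernel that sends Gaussian tails to large likelihood ratios. Off the planted block, the kernel is insensitive to the mean of its input up to ninth order. We show that this erases the remaining dependence. The proof represents each planted column as a mixture of product Gaussians with \emph{complex} means.
\end{itemize}

Several ingredients come from earlier work. Cloning, hiding the diagonal in a larger matrix and lifting entries to blocks are adapted from \cite{BBH19}. Multiplying by a contraction and restoring the covariance with fresh noise is the Bernoulli rotation of \cite{BB20}. Here the contraction is itself a clone of the input. The closest construction is that of Bresler and Harbuzova \cite{BH25}, who pass from spiked covariance to spiked Wigner models by taking inner products between clones and then denoising. Their denoising goes through Bernoulli variables, which would discard the tails that we need. Signed kernels for Gaussian sources are studied in \cite{LBP25}, and moment matching by a polynomial on a bounded interval is used in \cite{DKS17}.

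\subsection{Outline of the Paper}

Section~\ref{sec:defs} defines the problems and Section~\ref{sec:summary} states our results. Section~\ref{sec:prelim} collects preliminaries. Flat kernels are constructed in Section~\ref{sec:flat}, and the reduction is analyzed in Section~\ref{sec:red}. Section~\ref{sec:barriers} derives the lower bounds, and Section~\ref{sec:open} describes what remains open.

\subsection{Notation}

We write $\mL(X)$ for the law of $X$ and $a\wedge b$ for $\min(a,b)$. The Euclidean norm of a vector is $|\cdot|$ and the operator norm of a matrix is $\|\cdot\|$. The standard Gaussian density is $\varphi$ and its upper tail is $\bar\Phi$. For $\xi\in\mathbb C$ we put $\varphi_\xi(x)=\varphi(x-\xi)$. Densities are identified with the measures they define, and $\sT\pi$ is the image of a measure $\pi$ under a kernel $\sT$. The monic Hermite polynomials are $H_l$, so that $\int H_l^2\varphi=l!$. Throughout,
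$$\rho=2^{-1/6}.$$
In Sections~\ref{sec:prelim} to~\ref{sec:red}, all implied constants are absolute.

\section{Submatrix Problems and the Hardness Assumption}
\label{sec:defs}

We work in the setting of \cite{BBH19}. The size $k$ and the distributions $\mP,\mQ$ may depend on $n$.

\begin{definition}[Submatrix Detection]
Let $\mathcal M(n,k,\mP,\mQ)$ be the following law on $n\times n$ matrices. Draw a uniform $k$-subset $S\subseteq[n]$, and then draw independent entries from $\mP$ on $S\times S$ and from $\mQ$ elsewhere. The problem $\pr{ssd}(n,k,\mP,\mQ)$ is to test $\mQ^{\otimes n\times n}$ against $\mathcal M(n,k,\mP,\mQ)$.
\end{definition}

For $\mP=\Bern(p)$ and $\mQ=\Bern(q)$, the entries above the diagonal form an instance of planted dense subgraph, denoted $\pr{pds}(n,k,p,q)$. We call a testing problem \emph{hard} if every randomized polynomial time test has Type I$+$II error at least $1-o(1)$.

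A pair $(\mP,\mQ)$ is \emph{computable} if the two laws are mutually absolutely continuous, both KL divergences are finite, and one can sample from $\mQ$ and evaluate the LLR $L=\log(d\mP/d\mQ)$ in $\mathrm{poly}(n)$ time. Define
$$\psi_\mP(\lambda)=\log\bE_\mP e^{\lambda L}\qquad\text{and}\qquad E_\mP(\tau)=\sup_{\lambda\in\mathbb R}\{\lambda\tau-\psi_\mP(\lambda)\}.$$
The function $E_\mP$ is convex and vanishes at $\KL(\mP\|\mQ)$. For independent $Y_1,\dots,Y_r\sim\mP$, the Chernoff bound reads
\begin{equation}\label{eq:chernoff}
\bP\Big[\sum_{i=1}^rL(Y_i)\ge r\tau\Big]\le e^{-rE_\mP(\tau)}\qquad\text{for }\tau\ge\KL(\mP\|\mQ).
\end{equation}

Let $\mG(N,1/2)$ be the uniform law on $N$-vertex graphs. Let $\mG(N,K,1/2)$ be the law obtained from it by adding a clique on a uniform $K$-subset.

\begin{conjecture}[Planted Clique]\label{conj}
For every sequence $K=o(\sqrt N)$, testing $\mG(N,1/2)$ against $\mG(N,K,1/2)$ is hard.
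\end{conjecture}

We use the computational conventions of \cite{BBH19}. An algorithm is a sequence indexed by the input size, and numerical parameters may be built into it. Our reduction has four such parameters, all integers at most $n$. We treat arithmetic with explicit real functions and sampling of Bernoulli and Gaussian variables as exact.

\section{Summary of Results}
\label{sec:summary}

Our main theorem asks that the upper tail of the LLR be sub-Gaussian until the slope of its rate function exceeds $\sqrt{\log n}$ by a growing factor. It places no condition on the lower tail.

\begin{theorem}[Main Computational Lower Bound]\label{thm:main}
Assume Conjecture~\ref{conj}. Fix $\epsilon>0$, let $n^\epsilon\le k\le n^{1-\epsilon}$ and let $(\mP,\mQ)$ be computable. Suppose that there are positive $m$ and $w$ with
$$\KL(\mP\|\mQ)\le m=o\Big(1\wedge\frac{n^2}{k^4}\Big)\qquad\text{and}\qquad w=\omega\big(\sqrt{\log n}\big)$$
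such that
\begin{equation}\label{eq:ldp}
E_\mP(\tau)\ge\frac{\tau^2}{m}\wedge w\tau\qquad\text{for all }\tau\ge m.
\end{equation}
Then $\pr{ssd}(n,k,\mP,\mQ)$ is hard.
\end{theorem}

No divisibility condition on $n$ or $k$ is needed. The next corollary gives two convenient ways to check \eqref{eq:ldp}.

\begin{corollary}[Sufficient Conditions]\label{cor:cond}
Assume Conjecture~\ref{conj}. Let $n^\epsilon\le k\le n^{1-\epsilon}$, let $(\mP,\mQ)$ be computable and let $0<m=o(1\wedge n^2/k^4)$. Then $\pr{ssd}(n,k,\mP,\mQ)$ is hard if either of the following holds:
\begin{enumerate}
\item $m\ge\KL(\mP\|\mQ)$ and $E_\mP(m)=\omega(m\sqrt{\log n})$;
\item $\psi_\mP(\lambda)\le m\lambda^2$ for all $\lambda\in[1,w]$, for some $w=\omega(\sqrt{\log n})$.
\end{enumerate}
\end{corollary}

Item 1 is the hypothesis that \cite{BBH19} use for $k=\Omega(\sqrt n)$, with $\log n$ replaced by its square root. In our range of $k$, it also shows that $\Omega(\log n)$ can be replaced by $\omega(\sqrt{\log n})$ in the definition of their class \pr{uc-a}. For $k=o(\sqrt n)$, they additionally treat some pairs with constant divergence and essentially bounded likelihood ratio, which Theorem~\ref{thm:main} does not cover.

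\begin{corollary}[Specific Pairs]\label{cor:ex}
Assume Conjecture~\ref{conj}, fix $\epsilon>0$ and let $n^\epsilon\le k\le n^{1-\epsilon}$. The following problems are hard.
\begin{enumerate}
\item $\pr{ssd}(n,k,\mN(\theta,1),\mN(0,1))$, if $\theta=o(1\wedge n/k^2)$.
\item $\pr{pds}(n,k,p,q)$, if $0<q<p\le n^{-\epsilon}(1\wedge n^2/k^4)$ and $\log(p/q)=o(\sqrt{\log n})$.
\item $\pr{ssd}(n,k,\mP,\mQ)$ for a computable pair with $d\mP/d\mQ\propto e^{\theta T}$, if $\theta=o\big((\log n)^{-1/2}\wedge n/k^2\big)$. Here $\mQ$ and the statistic $T$ are fixed, and $T$ has a finite moment generating function near zero under $\mQ$.
\end{enumerate}
\end{corollary}

For $k\ge\sqrt n$, item 1 has the optimal order, since summing all entries succeeds when $\theta=\omega(n/k^2)$. For such $k$ and $p\ge2q$, counting edges similarly shows that the bound on $p$ in item 2 is optimal up to the factor $n^{-\epsilon}$. Item 2 also has a worst-case consequence.

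\begin{corollary}[Densest $k$-Subgraph]\label{cor:dks}
Assume Conjecture~\ref{conj} and let $1\le R=\exp(o(\sqrt{\log n}))$. No randomized polynomial time algorithm approximates densest $k$-subgraph on $n$-vertex graphs within a factor $R$.
\end{corollary}

Finally, some lower bound on the slope is necessary.

\begin{proposition}[Slopes Below One Do Not Suffice]\label{prop:limit}
Fix $w\in(0,1)$ and $\beta\in[1/2,1)$, and let $k=\lceil n^\beta\rceil$. There are a Bernoulli pair $(\mP,\mQ)$ and an $m$ with $\KL(\mP\|\mQ)\le m=o(n^2/k^4)$ such that \eqref{eq:ldp} holds for large $n$, while a polynomial time test for $\pr{ssd}(n,k,\mP,\mQ)$ has vanishing error.
\end{proposition}

\section{Total Variation and Moment Matching}
\label{sec:prelim}

We use the triangle inequality, data processing and subadditivity over products for $\TV$ without comment. We also need complex measures. Write $\|\pi\|_1$ for the total variation norm of a complex measure, so that probability measures have norm one. Markov kernels act linearly on complex measures and do not increase this norm. The norm is multiplicative over products. Expanding a product therefore shows that, for probability measures $\pi_i$ and complex measures $\pi_i'$,
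\begin{equation}\label{eq:prod}
\Big\|\bigotimes_i\pi_i'-\bigotimes_i\pi_i\Big\|_1\le\prod_i\big(1+\|\pi_i'-\pi_i\|_1\big)-1.
\end{equation}
For every $\xi\in\mathbb C$ we have the classical identities
\begin{equation}\label{eq:complex}
\int\varphi_\xi=1,\qquad\|\varphi_\xi\|_1=e^{(\operatorname{Im}\xi)^2/2},\qquad\frac{\varphi_\xi}{\varphi}=\sum_{l\ge0}\frac{\xi^l}{l!}H_l\quad\text{in }L^2(\varphi).
\end{equation}

\begin{lemma}[Moment Matching]\label{lem:mm}
For each real $F\in L^2(\varphi)$ there is a unique function $\Pi F$ that vanishes outside $[-1,1]$, equals a polynomial of degree at most $9$ on $[-1,1]$, and satisfies $\int x^l(F-\Pi F)\varphi=0$ for $0\le l\le9$. Moreover,
$$\|\Pi F\|_\infty=O\Big(\max_{0\le l\le9}\Big|\int x^lF\varphi\Big|\Big).$$
\end{lemma}

\begin{proof}
The coefficients of the polynomial solve a linear system whose right side is $(\int x^lF\varphi)_{l\le9}$. Its matrix is $(\int_{-1}^1x^{l+l'}\varphi)_{l,l'\le9}$. This is a fixed Gram matrix of linearly independent functions, so it is invertible.
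\end{proof}

For $0<\eta\le1$, define
$$\nu_\eta=\big(1+\Pi(\varphi_\eta/\varphi-1)\big)\varphi.$$
The moments of $\nu_\eta$ of orders $0$ to $9$ are those of $\mN(\eta,1)$. Lemma~\ref{lem:mm} gives $\|\nu_\eta/\varphi-1\|_\infty=O(\eta)$. So when $\eta$ is below an absolute constant, $\nu_\eta$ is a probability density with
\begin{equation}\label{eq:nu}
\nu_\eta\le\varphi/\rho\le2\varphi\qquad\text{and}\qquad\TV(\nu_\eta,\varphi)=O(\eta).
\end{equation}

\section{Flat Kernels}
\label{sec:flat}

The kernel of this section takes a bit and a real number. On the planted block, the bit will be $1$ and the number will be close in law to $\mN(\mu,1)$. Elsewhere, the bit will be $\Bern(\rho)$ and the number will be a perturbed standard Gaussian. The following property makes the perturbation harmless.

\begin{definition}[Flat Kernel]
A Markov kernel $\sT$ with real input is flat if $\sT(H_l\varphi)=0$ for $1\le l\le9$.
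\end{definition}

\begin{definition}[Admissible Pair]
A computable pair $(\mP,\mQ)$ with LLR $L$ is $(\mu,n)$-admissible if $\mu^{-2}\le\sqrt{\log n}$ and
$$\mP\big[10L/\mu^2>v\big]\le e^{-2v^2}\qquad\text{for all }v\in\big[\mu^{-2},\sqrt{\log n}\big].$$
\end{definition}

\begin{lemma}[Flat Kernels]\label{lem:flat}
There is an absolute constant $\mu_0>0$ with the following property. If $0<\mu\le\mu_0$ and $(\mP,\mQ)$ is $(\mu,n)$-admissible, then there are Markov kernels $\sT_0,\sT_1$ with real input such that:
\begin{enumerate}
\item $\TV(\sT_1\varphi_\mu,\mP)\le n^{-2}$;
\item $\sT=\rho\sT_1+(1-\rho)\sT_0$ is flat, and $\sT\varphi=\mQ$;
\item on every input, $\sT_0$ and $\sT_1$ can be sampled in $\mathrm{poly}(n)$ time with total variation error $O(n^{-3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b(y)=10L(y)/\mu^2$ and
$$\mY_0=\{b\le\mu^{-2}\}=\{L\le1/10\},\qquad\mY_1=\{\mu^{-2}<b\le\sqrt{\log n}\}.$$
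Let $\mP_0$ be $\mP$ conditioned on $\mY_0$. For small $\mu_0$, admissibility gives $\mP(\mY_0)\ge0.99$. Given a bounded function $f(y,x)$ that vanishes for $y\notin\mY_1$, define a signed kernel of total mass one by
$$\sR_f(dy\mid x)=f(y,x)\,\mP(dy)+\Big(1-\int f(y',x)\,\mP(dy')\Big)\mP_0(dy).$$
We use this with the two functions
$$f(y,x)=\frac{\mathbf 1\{y\in\mY_1,\ x>\mu+b(y)\}}{\bar\Phi(b(y))}\qquad\text{and}\qquad\tilde f(y,\cdot)=\Pi f(y,\cdot),$$
and set
$$\sT_1=\sR_f,\qquad\sT_0=\frac{\mQ-\rho\,\sR_{\tilde f}}{1-\rho}.$$
Both have total mass one. We first check that they are nonnegative.

For $v\ge2$ we have $\bar\Phi(v)\ge e^{-v^2}$, so $f\le e^{b^2}\le n$ on $\mY_1$. Integrating the tail bound gives
$$\int f(y,x)\,\mP(dy)\le\bE_\mP\big[e^{b^2};\mY_1\big]\le e^{-\mu^{-4}}+\int_{\mu^{-2}}^\infty2ve^{v^2}e^{-2v^2}\,dv=2e^{-\mu^{-4}}\le1.$$
Hence $\sT_1\ge0$.

Next fix $y\in\mY_1$ and $0\le l\le9$, and let $g\sim\mN(0,1)$. Substituting $x=\mu+g$ gives
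$$\int x^lf(y,x)\varphi(x)\,dx=\bE\big[(\mu+g)^le^{-\mu g-\mu^2/2}\,\big|\,g>b(y)\big].$$
When $g>b(y)$, we have $g>\mu^{-2}$ and $L(y)=\mu^2b(y)/10\le\mu g/2$. Therefore
$$0\le e^{L(y)}\int x^lf(y,x)\varphi(x)\,dx\le\gamma,\qquad\text{where }\gamma=\sup_{v\ge\mu^{-2}}(1+v)^9e^{-\mu v/2}.$$
Note that $\gamma\to0$ as $\mu\to0$. By Lemma~\ref{lem:mm}, $e^{L(y)}|\tilde f(y,x)|=O(\gamma)$ uniformly in $x$ and $y$. Integrating against $\mQ$ gives $|\int\tilde f(y,x)\mP(dy)|=O(\gamma)$. So the density of $\sR_{\tilde f}(\cdot\mid x)$ with respect to $\mQ$ is $O(\gamma)$ on $\mY_1$, at most $(1+O(\gamma))e^{1/10}/0.99$ on $\mY_0$, and zero elsewhere. Since $\rho e^{1/10}/0.99<0.995$, we get $\sT_0\ge0$ once $\mu_0$ is small enough.

For item 1, observe that $\int f(y,x)\varphi_\mu(x)\,dx=\mathbf 1\{y\in\mY_1\}$. Thus $\sT_1\varphi_\mu$ is obtained from $\mP$ by moving the mass of $\{b>\sqrt{\log n}\}$ to $\mY_0$. This mass is at most $n^{-2}$.

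For item 2, write $\sT=\mQ+\rho(\sR_f-\sR_{\tilde f})$. The second term is linear in $f-\tilde f$. For each $y$, the function $(f-\tilde f)(y,\cdot)$ is orthogonal in $L^2(\varphi)$ to all polynomials of degree at most $9$. Hence $\sT(H_l\varphi)=\mQ\cdot\int H_l\varphi$ for $0\le l\le9$. This equals $\mQ$ for $l=0$ and vanishes otherwise.

For item 3, fix $x$. Since $e^L\le n$ on $\mY_1$, both kernels have $\mQ$-densities bounded by $O(n^2)$. These densities are explicit functions of $x$, of $L(y)$ and of the three numbers
$$\mP(\mY_0),\qquad\int f(y,x)\,\mP(dy),\qquad\int\tilde f(y,x)\,\mP(dy).$$
Each number is the $\mQ$-expectation of an explicit function of $L$ bounded by $O(n^2)$. By Hoeffding's inequality, $\mathrm{poly}(n)$ samples from $\mQ$ estimate all three within $n^{-3}$, except with probability $O(n^{-3})$. The numbers affect the densities only on $\mY_0$, where $e^L\le e^{1/10}$, and $\mP(\mY_0)\ge0.99$. So the estimated densities have uniform error $O(n^{-3})$. We take their positive parts and run rejection sampling with $n^3$ proposals from $\mQ$. Each proposal is accepted with probability $\Omega(n^{-2})$, so the total error is $O(n^{-3})$.
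\end{proof}

Flatness controls the response of a kernel to complex means as well as real ones.

\begin{lemma}[Response to a Complex Mean]\label{lem:response}
If $\sT$ is flat and $\xi\in\mathbb C$, then
$$1+\|\sT\varphi_\xi-\sT\varphi\|_1\le\exp\big(|\xi|^{10}\wedge|\xi|^2\big).$$
\end{lemma}

\begin{proof}
By \eqref{eq:complex} and flatness, $\sT\varphi_\xi-\sT\varphi=\sT\big(\varphi\sum_{l\ge10}\xi^lH_l/l!\big)$. Since $\sT$ does not increase norms, Cauchy--Schwarz bounds the norm of this measure by $(\sum_{l\ge10}|\xi|^{2l}/l!)^{1/2}$. For $|\xi|\le1$ this is at most $|\xi|^{10}$. For $|\xi|\ge1$ it is at most $e^{|\xi|^2/2}\le e^{|\xi|^2}-1$.
\end{proof}

\section{Average-Case Reduction to Submatrix Detection}
\label{sec:red}

The reduction \pr{Mix-and-Flatten} is shown in Figure~\ref{fig:alg}. The absolute constant $c\ge1$ in it is fixed in Section~\ref{sec:proof}. Index $1$ is a planted index known to the reduction. Its only purpose is to let Step 5 adjust the planted size to exactly $k$.

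\begin{figure}[t]
\centering
\fbox{\begin{minipage}{6.2in}
\textbf{Algorithm} \pr{Mix-and-Flatten}

\medskip
\textit{Parameters}: Integers $n,k,\ell,h$ and a computable pair $(\mP,\mQ)$. Set
$$K=\lceil k/\ell\rceil,\qquad N=h^2K^2,\qquad\eta=\frac1h,\qquad u=\frac{1-\rho}{c\sqrt N},\qquad\mu=\eta Ku=\frac{1-\rho}{ch^2}.$$
\textit{Input}: A graph $G$ on $\lfloor N/4\rfloor$ vertices.
\begin{enumerate}
\item Apply \pr{Clone-and-Embed} from Section~\ref{sec:embed} to $G$, obtaining $A,B,\Gamma\in\{0,1\}^{N\times N}$.
\item Independently for all $i,j$, draw $Z_{ij}$ from $\nu_\eta$ if $B_{ij}=1$, and from $(\varphi-\rho\nu_\eta)/(1-\rho)$ if $B_{ij}=0$.
\item Let $U=(A-\rho\mathbf 1\mathbf 1^\top)/(c\sqrt N)$, and replace $U$ by $0$ if $\|U\|>1/4$. Draw $W\sim\mN(0,1)^{\otimes N\times N}$ and set
$$X=UZ+(I-UU^\top)^{1/2}W.$$
\item Let $\sT_0,\sT_1$ be the kernels of Lemma~\ref{lem:flat} for the pair $(\mP^{\otimes\ell\times\ell},\mQ^{\otimes\ell\times\ell})$. Build an $N\ell\times N\ell$ matrix from independently drawn $\ell\times\ell$ blocks. Draw block $(1,1)$ from $\mQ^{\otimes\ell\times\ell}$, and every other block $(i,j)$ from $\sT_{\Gamma_{ij}}(\cdot\mid X_{ij})$.
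\item Delete the first $K\ell-k$ rows and columns. Pad to size $n\times n$ with independent samples from $\mQ$. Apply one uniformly random permutation to both rows and columns, and output the result.
\end{enumerate}
\end{minipage}}
\caption{The reduction from planted clique to submatrix detection.}
\label{fig:alg}
\end{figure}

\begin{theorem}[Reduction to Submatrix Detection]\label{thm:red}
There is an absolute constant $h_0$ such that the following holds. Let $h\ge h_0$, and define $K,N,\mu$ as in Figure~\ref{fig:alg}. Suppose that $N\ell\le n$ and that $(\mP^{\otimes\ell\times\ell},\mQ^{\otimes\ell\times\ell})$ is $(\mu,n)$-admissible. Then $\mathcal A=\pr{Mix-and-Flatten}$ can be implemented in $\mathrm{poly}(n)$ time so that
\begin{align*}
\TV\big(\mathcal A(\mG(\lfloor N/4\rfloor,1/2)),\ \mQ^{\otimes n\times n}\big)&=O(1/h),\\
\TV\big(\mathcal A(\mG(\lfloor N/4\rfloor,K-1,1/2)),\ \mathcal M(n,k,\mP,\mQ)\big)&=O\big(1/h+\ell\sqrt{\KL(\mP\|\mQ)}\big).
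\end{align*}
\end{theorem}

For the rest of this section we use the parameters of Figure~\ref{fig:alg} and assume that $h$ exceeds a sufficiently large absolute constant.

\subsection{Cloning and Embedding}
\label{sec:embed}

For $S\subseteq[N]$, let $\mB_S$ be the law of three $N\times N$ binary matrices that equal one on $S\times S$ and whose other entries are independent $\Bern(\rho)$ variables. The procedure \pr{Clone-and-Embed} is a variant of the first two steps of the reduction in \cite{BBH19}.
\begin{enumerate}
\item Draw $(A,B,\Gamma)\sim\mB_{\{1\}}$. Call an index $i\ge2$ \emph{eligible} if the nine entries in positions $(i,i)$, $(1,i)$ and $(i,1)$ all equal one. Stop if there are fewer than $\lfloor N/4\rfloor$ eligible indices.
\item Choose a uniformly random injection $\sigma$ from the vertices of $G$ to the eligible indices.
\item For each pair $\{v,v'\}$ of vertices, overwrite the six entries in positions $(\sigma v,\sigma v')$ and $(\sigma v',\sigma v)$. If $\{v,v'\}$ is an edge, write six ones. Otherwise write a sample from $\Bern(\rho)^{\otimes6}$ conditioned on not being all ones.
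\end{enumerate}

\begin{lemma}[Cloning and Embedding]\label{lem:embed}
If $G\sim\mG(\lfloor N/4\rfloor,1/2)$, the output has law $\mB_{\{1\}}$. If $G\sim\mG(\lfloor N/4\rfloor,K-1,1/2)$, the output is within total variation $O(1/h)$ of the mixture $\bE_T\mB_{\{1\}\cup T}$, where $T$ is a uniform $(K-1)$-subset of $\{2,\dots,N\}$.
\end{lemma}

\begin{proof}
Since $\rho^6=1/2$, the third step turns a $\Bern(1/2)$ bit into six independent $\Bern(\rho)$ bits. This proves the first claim.

For the second, let $F$ consist of the diagonals, first rows and first columns of the three matrices. In the procedure, let $T$ be the image of the clique under $\sigma$. Suppose that there are enough eligible indices. Then $T$ is, given $F$, a uniform $(K-1)$-subset of them. Given $(F,T)$, the remaining entries are distributed as in $\mB_{\{1\}\cup T}$. Both of these conditional laws are the same in the mixture. Since $\rho^9>1/3$, the procedure has too few eligible indices with probability $e^{-\Omega(N)}$.

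It remains to compare the two laws of $F$. The likelihood ratio of the mixture against the procedure is $\bE_T[\rho^{-9|T|}\mathbf 1\{\text{all of }T\text{ is eligible}\}]$. With $T'$ an independent copy of $T$, its second moment is
$$\bE\,\rho^{-9|T\cap T'|}\le\Big(1+(\rho^{-9}-1)\frac{K-1}{N-1}\Big)^{K-1}\le e^{2K^2/N}=e^{2/h^2}.$$
The first inequality compares a hypergeometric moment generating function with the binomial one \cite[Theorem 4]{Hoe63}. By Cauchy--Schwarz, the two laws of $F$ are within $O(1/h)$.
\end{proof}

\subsection{Decoupling a Planted Column}

Given $A$, the columns of $X$ are independent, and the unplanted ones are standard Gaussian vectors. A planted column is non-Gaussian in $K$ directions that are spread over all $N$ coordinates. The next lemma is the main step of the analysis. It shows that this defect becomes invisible once a flat kernel is applied to the unplanted coordinates.

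\begin{lemma}[Decoupling]\label{lem:dec}
Let $S\subseteq[N]$ have size $K$, and let $V\in\mathbb R^{N\times K}$ satisfy:
\begin{enumerate}
\item[(a)] $\|V\|\le1/4$, and $|V_{it}|\le N^{-1/2}$ for all $i,t$;
\item[(b)] $V_{it}=u$ for all $i\in S$ and all $t$;
\item[(c)] $|\sum_tV_{it}|\le N^{-1/5}/4$ for all $i\notin S$.
\end{enumerate}
Let $x=Vz+z'$, where $z\sim\nu_\eta^{\otimes K}$ and $z'\sim\mN(0,I-VV^\top)$ are independent. Let $\sT$ be flat and, given $x$, draw $y_i\sim\sT(\cdot\mid x_i)$ independently for $i\notin S$. Then
$$\TV\Big(\mL(x_S,y_{S^c}),\ \varphi_\mu^{\otimes K}\otimes(\sT\varphi)^{\otimes(N-K)}\Big)=O(1/N).$$
\end{lemma}

\begin{proof}
\emph{A mixture with complex means.} Let $g\sim\mN(0,I_K)$ be independent of $z$. Put $\zeta=z+\mathrm ig$ and $\xi=V\zeta\in\mathbb C^N$. We claim that
\begin{equation}\label{eq:mixture}
\mL(x)=\bE\bigotimes_{i=1}^N\varphi_{\xi_i}.
\end{equation}
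By \eqref{eq:complex}, the product has norm $e^{|Vg|^2/2}$. This is integrable because $\|V\|<1$, so the right side is well defined and Fubini's theorem applies. Its Fourier transform at $v\in\mathbb R^N$ is
$$\bE\,e^{\mathrm iv^\top\xi-|v|^2/2}=\bE\,e^{\mathrm iv^\top Vz}\cdot e^{|V^\top v|^2/2-|v|^2/2}.$$
This is the characteristic function of $x$, which proves \eqref{eq:mixture}.

Integrating out the coordinates outside $S$ gives $\mL(x_S)=\bE\bigotimes_{i\in S}\varphi_{\xi_i}$. Applying $\sT$ to them instead gives
$$\mL(x_S,y_{S^c})=\bE\Big[\bigotimes_{i\in S}\varphi_{\xi_i}\otimes\bigotimes_{i\notin S}\sT\varphi_{\xi_i}\Big].$$
Let $D=\sum_{i\notin S}(|\xi_i|^{10}\wedge|\xi_i|^2)$. By \eqref{eq:prod}, Lemma~\ref{lem:response} and Cauchy--Schwarz,
\begin{align}
\big\|\mL(x_S,y_{S^c})-\mL(x_S)\otimes(\sT\varphi)^{\otimes(N-K)}\big\|_1
&\le\bE\big[e^{|\operatorname{Im}\xi_S|^2/2}(e^D-1)\big]\notag\\
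&\le\big(\bE\,e^{|\operatorname{Im}\xi_S|^2}\big)^{1/2}\big(\bE(e^D-1)^2\big)^{1/2}.\label{eq:cs}
\end{align}
By (b), $|\operatorname{Im}\xi_S|^2=Ku^2(\sum_tg_t)^2$. This is $K^2u^2$ times a $\chi^2_1$ variable, and $K^2u^2\le h^{-2}\le1/4$. So the first expectation in \eqref{eq:cs} is at most $\sqrt2$.

\medskip
\emph{The unplanted coordinates.} We show that $\bE(e^D-1)^2=O(N^{-2})$. Let
$$Y=\sqrt N\max_{i\notin S}|\xi_i|^2.$$
By \eqref{eq:nu}, the variables $z_t-\eta$ are centered and sub-Gaussian with an absolute constant. By (a), $\sum_tV_{it}^2\le K/N=1/(h\sqrt N)$. By (c), $|\bE\xi_i|\le N^{-1/5}/4$ for $i\notin S$. So if $|\xi_i|\ge s\ge N^{-1/5}$, then the real or the imaginary part of $\xi_i$ is at least $s/4$ from its mean. This has probability at most $4\exp(-\Omega(hs^2\sqrt N))$. For large $h$, a union bound gives
\begin{equation}\label{eq:tail}
\bP[Y\ge r]\le4Ne^{-r}\qquad\text{for all }r\ge N^{1/10}.
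\end{equation}
We now cover the probability space by three events, and use $|\xi|^2\le|\zeta|^2/16$.
\begin{itemize}
\item Suppose that $Y\le N^{1/10}$. Then $|\xi_i|\le N^{-1/5}$ for every $i\notin S$, so $D\le1/N$. This event contributes $O(N^{-2})$.
\item Suppose that $Y>N^{1/10}$ and $|\zeta|^2\le\sqrt N$. Since $s^{10}\wedge s^2\le s^4$ for all $s\ge0$,
$$D\le|\xi|^2\max_{i\notin S}|\xi_i|^2\le Y/16.$$
By \eqref{eq:tail}, this event contributes at most $\bE[e^{Y/8};Y>N^{1/10}]=O(Ne^{-7N^{1/10}/8})$.
\item Suppose that $|\zeta|^2>\sqrt N$. We always have $2D\le2|\xi|^2\le|\zeta|^2/8$. By \eqref{eq:nu}, $\bE e^{|\zeta_t|^2/4}\le2\sqrt2\cdot\sqrt2=4$. This event therefore contributes at most
$$e^{-\sqrt N/8}\,\bE e^{|\zeta|^2/4}\le e^{-\sqrt N/8}4^K\le e^{-\sqrt N/16},$$
since $K=\sqrt N/h$ and $h$ is large.
\end{itemize}
Thus \eqref{eq:cs} is $O(1/N)$.

\medskip
\emph{The planted coordinates.} It remains to compare $\mL(x_S)$ with $\varphi_\mu^{\otimes K}$, which we do by Lindeberg's replacement method. By (b),
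$$x_S=u\Big(\sum_tz_t\Big)\mathbf 1+z'_S,\qquad z_S'\sim\mN(0,I-Ku^2\mathbf 1\mathbf 1^\top).$$
If the $z_t$ had law $\mN(\eta,1)$, then $x_S$ would have law exactly $\mN(\eta Ku\mathbf 1,I)=\varphi_\mu^{\otimes K}$.

The component of $x_S$ orthogonal to $\mathbf 1$ is a standard Gaussian vector, independent of both $z$ and the remaining component. The component along $\mathbf 1/\sqrt K$, divided by $(1-K^2u^2)^{1/2}$, is $a\sum_tz_t$ plus an independent standard Gaussian. Here
$$a^2=\frac{Ku^2}{1-K^2u^2}=O(N^{-1/2}).$$
Taylor's theorem with integral remainder gives, for real $v$,
$$\Big\|\varphi_v-\sum_{l=0}^9\frac{(-v)^l}{l!}\varphi^{(l)}\Big\|_1\le\frac{|v|^{10}}{10!}\|\varphi^{(10)}\|_1.$$
The laws $\nu_\eta$ and $\mN(\eta,1)$ agree in their first nine moments and have bounded tenth moments. Taking $v=az_t$ shows that replacing one $z_t$ by a Gaussian costs $O(a^{10})$ in total variation. Adding the other, independent summands does not increase this cost. The $K$ replacements together cost $O(KN^{-5/2})=O(N^{-2})$.
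\end{proof}

\subsection{Proof of Theorem \ref{thm:red}}
\label{sec:proof}

By \eqref{eq:nu}, the two laws in Step 2 are probability measures with bounded explicit densities relative to $\varphi$. They can be sampled by rejection with error $O(n^{-3})$. Lemma~\ref{lem:flat} gives the same error for Step 4. So the algorithm runs in $\mathrm{poly}(n)$ time, and all sampling errors sum to $O(1/n)$. Since $n\ge N\ge h$, we may analyze the algorithm with exact kernels.

Suppose that $(A,B,\Gamma)\sim\mB_S$ for a fixed set $S$. Then $A$, $Z$ and $\Gamma$ are independent. The entries of $Z$ are independent, with law $\nu_\eta$ on $S\times S$ and law $\varphi$ elsewhere. After averaging over $\Gamma$, Step 4 applies $\sT_1$ on $S\times S$ and the flat kernel $\sT$ elsewhere, except at position $(1,1)$.

\medskip
\emph{The null hypothesis.} By Lemma~\ref{lem:embed}, $S=\{1\}$. By \eqref{eq:nu}, replacing $Z_{11}$ by a standard Gaussian costs $O(1/h)$. After this replacement, and given $A$, the columns of $X$ are independent centered Gaussian vectors with covariance $UU^\top+(I-UU^\top)=I$. Since $\sT\varphi=\mQ^{\otimes\ell\times\ell}$, the output then has law exactly $\mQ^{\otimes n\times n}$.

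\medskip
\emph{The planted hypothesis.} By Lemma~\ref{lem:embed}, at a cost of $O(1/h)$ it suffices to treat a fixed $S$ with $1\in S$ and $|S|=K$.

The matrix $A-\rho\mathbf 1\mathbf 1^\top$ is the sum of $(1-\rho)\mathbf 1_S\mathbf 1_S^\top$ and a matrix with independent centered entries in $[-1,1]$. The first has norm at most $K\le\sqrt N$. The second has norm $O(\sqrt N)$ with probability at least $1-2e^{-N}$ \cite[Theorem 4.4.5]{Ver18}. We fix $c\ge1$ so large that $\|U\|\le1/4$ on this event, in which case $U$ is not replaced by zero.

Let $V$ consist of the columns of $U$ indexed by $S$. On the event above, $V$ satisfies conditions (a) and (b) of Lemma~\ref{lem:dec}. For $i\notin S$, the quantity $\sum_{t\in S}(A_{it}-\rho)/(c\sqrt N)$ is a sum of $K\le\sqrt N$ independent centered terms. Each lies in an interval of length at most $N^{-1/2}$. By Hoeffding's inequality, these sums all satisfy (c) except with probability $2Ne^{-N^{1/10}/8}$. So at a cost of $O(1/N)$, we may condition on a matrix $A$ for which (a), (b) and (c) hold.

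The columns of $X$ are now independent. For $j\notin S$, column $j$ is a standard Gaussian vector, and Step 4 maps it to independent blocks with law $\mQ^{\otimes\ell\times\ell}$. For $j\in S$, let $z=(Z_{tj})_{t\in S}$. Column $j$ equals $Vz$ plus an independent centered Gaussian vector with covariance
$$(UU^\top-VV^\top)+(I-UU^\top)=I-VV^\top.$$
So Lemma~\ref{lem:dec} applies to each of these $K$ columns. Up to a total error of $O(K/N)=O(1/h)$, the blocks of Step 4 are therefore independent, with law $\mQ^{\otimes\ell\times\ell}$ outside $S\times S$ and law $\sT_1\varphi_\mu$ on $(S\times S)\setminus\{(1,1)\}$.

By Lemma~\ref{lem:flat}, changing the latter blocks to $\mP^{\otimes\ell\times\ell}$ costs at most $K^2n^{-2}\le1/n$. By Pinsker's inequality, changing block $(1,1)$ to $\mP^{\otimes\ell\times\ell}$ costs at most $\ell\sqrt{\KL(\mP\|\mQ)}$. We now have a matrix with independent entries and a planted principal submatrix of size $K\ell$. Since $K\ell-k<\ell$ and $1\in S$, Step 5 deletes only planted indices and leaves exactly $k$ of them. Padding and permuting then give $\mathcal M(n,k,\mP,\mQ)$. \qed

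\section{Computational Barriers in Submatrix Detection}
\label{sec:barriers}

\subsection{Lower Bounds from the Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s=\max(1,k^2/n)$, so that $ms^2\to0$. Choose integers $h\to\infty$ so slowly that
\begin{equation}\label{eq:h}
h\le(\log n)^{1/10},\qquad h^{14}ms^2\to0,\qquad\frac{h^4\sqrt{\log n}}{w}\to0.
\end{equation}
Let $\ell=\lceil h^3s\rceil$ and define $K,N,\mu$ as in Figure~\ref{fig:alg}. All inequalities below are for large $n$.

We first check the sizes. We have
$$\frac k\ell\ge\frac{k\wedge(n/k)}{2h^3}\ge\frac{n^\epsilon}{2h^3}.$$
Thus $N\ge K^2\ge n^\epsilon$, so time polynomial in $n$ is polynomial in $N$. Also $K\le2k/\ell$, which gives $N\ell\le4h^2k^2/\ell\le4n/h\le n$.

We next check admissibility. Put $\delta=\ell^2m\le4h^6s^2m$. Since $\mu=\Theta(h^{-2})$, the three conditions in \eqref{eq:h} give
$$\mu^{-2}\le\sqrt{\log n},\qquad\delta\le\frac{\mu^4}{200},\qquad\mu^2w\ge20\sqrt{\log n}.$$
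Let $L_\ell$ be the LLR of the block pair. Take $v\in[\mu^{-2},\sqrt{\log n}]$ and set $t=\mu^2v/10$. Then $t\ge1/10\ge\delta$, so $t/\ell^2\ge m$. By \eqref{eq:chernoff} and \eqref{eq:ldp},
$$\mP^{\otimes\ell\times\ell}[L_\ell>t]\le\exp\Big(-\Big(\frac{t^2}{\delta}\wedge wt\Big)\Big)\le\exp\big(-(2v^2\wedge2v\sqrt{\log n})\big)=e^{-2v^2}.$$
So the block pair is $(\mu,n)$-admissible. Since $\ell^2\KL(\mP\|\mQ)\le\delta\to0$, both errors in Theorem~\ref{thm:red} tend to zero.

Suppose that some polynomial time test for $\pr{ssd}(n,k,\mP,\mQ)$ has error at most a constant less than one along a subsequence. Pass to a further subsequence on which $\lfloor N/4\rfloor$ is strictly increasing. Composing the test with the reduction gives a polynomial time test for planted clique at these sizes, with the same error up to $o(1)$. The clique has size $K-1\le\sqrt N/h=o(\sqrt N)$. This contradicts Conjecture~\ref{conj}.
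\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
Write $d=\KL(\mP\|\mQ)$. In item 1 we have $E_\mP(m)>0=E_\mP(d)$, so $m>d$. Convexity gives, for $\tau\ge m$,
$$E_\mP(\tau)\ge\frac{\tau-d}{m-d}E_\mP(m)\ge\frac\tau mE_\mP(m).$$
Hence \eqref{eq:ldp} holds with $w=(E_\mP(m)/m)\wedge\log n$.

In item 2, Jensen's inequality gives $d\le\psi_\mP(1)\le m$. For $\tau\ge4m$, take $\lambda=\frac{\tau}{2m}\wedge w\in[1,w]$. Then
$$E_\mP(\tau)\ge\lambda\tau-m\lambda^2\ge\frac{\lambda\tau}2=\frac{\tau^2}{4m}\wedge\frac{w\tau}2.$$
This is \eqref{eq:ldp} with parameters $4m$ and $w/2$.
\end{proof}

\subsection{Gaussian, Bernoulli and Exponential Family Pairs}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
In each case we verify item 2 of Corollary~\ref{cor:cond}. We may assume that $\theta\ne0$.

For the Gaussian pair, $\psi_\mP(\lambda)=\theta^2\lambda(\lambda+1)/2\le\theta^2\lambda^2$ for all $\lambda\ge1$. Take $m=\theta^2$.

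For the Bernoulli pair, let $R=p/q>1$. For $\lambda\ge0$,
\begin{equation}\label{eq:bern}
\psi_\mP(\lambda)=\log\Big(pR^\lambda+(1-p)\Big(\frac{1-p}{1-q}\Big)^\lambda\Big)\le pR^\lambda.
\end{equation}
Take $w=\epsilon\log n/(2\log R)=\omega(\sqrt{\log n})$ and $m=pn^{\epsilon/2}$. Then $\psi_\mP(\lambda)\le m$ on $[1,w]$, so \pr{ssd} is hard. A test for \pr{pds} gives a test for \pr{ssd} by reading the entries above the diagonal, so \pr{pds} is hard too.

For the exponential family, center $T$ under $\mQ$ and let $\Lambda(t)=\log\bE_\mQ e^{tT}$. There are constants $C,t_0>0$ with $0\le\Lambda(t)\le Ct^2$ for $|t|\le t_0$. Put $w=t_0/(2|\theta|)=\omega(\sqrt{\log n})$. For $1\le\lambda\le w$,
$$\psi_\mP(\lambda)=\Lambda((1+\lambda)\theta)-(1+\lambda)\Lambda(\theta)\le4C\theta^2\lambda^2.$$
Take $m=4C\theta^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dks}]
Take $k=\lfloor n^{1/3}\rfloor$, $p=n^{-1/6}$ and $q=p/(8R)$. By Corollary~\ref{cor:ex}, $\pr{pds}(n,k,p,q)$ is hard. Under the null hypothesis, some $k$-set spans more than $2q\binom k2$ edges with probability at most $n^k\exp(-q\binom k2/3)$. This tends to zero because $kq=n^{1/6-o(1)}$. Under the planted hypothesis, the planted set spans at least $\frac p2\binom k2=4Rq\binom k2$ edges with probability $1-o(1)$. An $R$-approximation then returns a $k$-set with at least $4q\binom k2$ edges, and so distinguishes the two hypotheses.
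\end{proof}

\subsection{An Easy Pair with Slope Below One}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Put $\lambda=(1+w)/2$ and $\alpha=(1-\beta)(1-\lambda)/2>0$. Let
$$R=n^{1-\beta},\qquad m=n^{2-4\beta-\alpha},\qquad p=\frac{m}{R^\lambda\log n},\qquad q=\frac pR,$$
and take $\mP=\Bern(p)$ and $\mQ=\Bern(q)$. By \eqref{eq:bern}, $\psi_\mP(\lambda)=o(m)$. Hence $\KL(\mP\|\mQ)\le\psi_\mP(\lambda)/\lambda\le m$ for large $n$. For $\tau\ge m$ we also have $E_\mP(\tau)\ge\lambda\tau-o(m)\ge w\tau$, which implies \eqref{eq:ldp}.

Consider the sum of all entries. Its means under the two hypotheses differ by $(1-o(1))k^2p$, and both variances are at most $n^2q+k^2p$. Moreover,
$$\frac{(k^2p)^2}{n^2q}=\frac{k^4pR}{n^2}\ge\frac{n^{\alpha}}{\log n}\to\infty\qquad\text{and}\qquad k^2p\ge\frac{n^{(1-\beta)(2-\lambda)-\alpha}}{\log n}\to\infty.$$
By Chebyshev's inequality, thresholding the sum halfway between its two means has vanishing error.
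\end{proof}

\section{Further Questions}
\label{sec:open}

\begin{itemize}
\item \textbf{Slopes between $1$ and $\sqrt{\log n}$.} Theorem~\ref{thm:main} and Proposition~\ref{prop:limit} leave this range open. In particular, we do not reach the polynomial density ratios of the log-density regime. A better kernel alone cannot do so. If $\sT_1\varphi_\mu=\Bern(p)$ and $\sT\varphi=\Bern(q)$, the Neyman--Pearson lemma gives $p\le\bar\Phi(\bar\Phi^{-1}(q/\rho)-\mu)$. For $q=n^{-\Theta(1)}$ and $\mu=o(1)$, this forces $p/q\le\exp(o(\sqrt{\log n}))$.
\item \textbf{A constant Gaussian mean.} For polynomially large $k\le\sqrt n$, we obtain every mean that tends to zero. Does planted clique imply hardness for $\mN(1,1)$ against $\mN(0,1)$ when $k=o(\sqrt n)$?
\item \textbf{Smaller cliques.} Common neighbour counts yield large likelihood ratios only when the clique size is close to $\sqrt N$. Does hardness for all sizes $N^{1/2-\Omega(1)}$ imply Conjecture~\ref{conj}?
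\end{itemize}

\end{document}
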